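# СГЛАЖЕННАЯ СЛОЖНОСТЬ МЕТОДА ℓ₃-КУБИЧЕСКОЙ РЕГУЛЯРИЗАЦИИ СО СЛУЧАЙНЫМ ПРОДОЛЖЕНИЕМ

Claude

*Autonomous unpublished manuscript*

Показано, что локальная минимизация невыпуклой подзадачи ℓ₃-кубической регуляризации с высокой точностью PLS-трудна. Если линейный член возмущён гауссовским шумом, то рандомизированный вариант метода с высокой вероятностью выходит на квадратичную сходимость за полиномиальное число итераций. Это верно для любой возмущённой функции с липшицевым гессианом и не менее чем линейным ростом, если соответствующие константы известны.

**Ключевые слова:** кубическая регуляризация; сглаженный анализ; локальная минимизация.

# SMOOTHED COMPLEXITY OF THE ℓ₃-CUBIC REGULARIZATION METHOD WIT H RANDOM CONTINUATION

High-accuracy local minimization of the nonconvex ℓ₃-cubic subproblem is shown to be PLS-hard. It becomes tractable when its linear term alone is perturbed by Gaussian noise of size $\sigma$. The positive result holds for every such perturbed function that has a Lipschitz Hessian and at least linear growth, with known constants. Except with probability $\delta$, a randomized ℓ₃-cubic regularization method comes within $\varepsilon$ of a nondegenerate local minimizer of the perturbed function in $T+\mathcal O(\log\log(1/\varepsilon))$ iterations. Here $T$ is independent of $\varepsilon$ and polynomial in the dimension, $1/\sigma$, $1/\delta$, and the smoothness and growth parameters. No convexity or strict saddle property is assumed. For normalized subproblems, a randomized 3-thresholding algorithm attains a polynomial bound with a factor $\log(1/\varepsilon)$, using only matrix-vector products.

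**Keywords:** Cubic regularization; Smoothed analysis; Local minimization; ℓ₃ norm.

## Introduction

The ℓ₃-cubic regularization (ℓ₃-CR) method of Pang Tai and Bo Yu [1] minimizes a smooth, possibly nonconvex function $f:\mathbb R^n\to\mathbb R$ by taking, at each point $y$, a step that reduces the model

$$C(s)=f(y)+g^\top s+\tfrac12 s^\top Hs+\tfrac{\omega}{6}\|s\|_3^3,\qquad g=\nabla f(y),\quad H=\nabla^2f(y).\tag{1.1}$$

The Euclidean version goes back to Griewank [2] and was analyzed by Nesterov and Polyak [3] and by Cartis et al. [4].

Two kinds of guarantee are known for these methods. Globally, a gradient of norm $\varepsilon$ is reached in $\mathcal O(\varepsilon^{-2})$ iterations [1], or in $\mathcal O(\varepsilon^{-3/2})$ iterations with more accurate steps [3–5]. The latter bound is optimal in high dimension [6]. Locally, convergence is quadratic *if* the iterates approach a point with positive definite Hessian [1, 3, 4]. Neither guarantee says when the quadratic phase begins. The same question arises for subproblem (1.1), which is nonconvex when $H$ is indefinite.

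The question has an answer for functions with a uniform strict saddle property [7, 8]. Moreover, almost every linear perturbation of a function has only nondegenerate critical points, by Sard's theorem; see [9] for extensions. However, quantitative forms of Sard's theorem [10] lose factors exponential in $n$. This loss is real: in the example of Section 2, *every* small linear perturbation has a local minimizer with exponentially small curvature.

We show that an algorithm can nevertheless avoid such points. We use the smoothed model of Spielman and Teng [11] and perturb only the linear term. The algorithm is given

$$f(x)=\bar f(x)+\xi^\top x,\tag{1.2}$$

where $\bar f$ is fixed in advance and $\xi$ is Gaussian. It sees neither $\bar f$ nor $\xi$ separately, and it must converge to a local minimizer of $f$ itself. We prove that it can enter the quadratic phase after polynomially many iterations. To our knowledge, no bound of this kind that is polynomial in $n$ was known for general smooth nonconvex functions, or for subproblem (1.1).

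The method lets the linear term perform a confined random walk, with step $\tau$, that ends at its true value. A step of mean zero costs nothing on average, and confinement costs $\mathcal O(\tau^2)$. At a nearly degenerate point, however, the step permits a decrease of order $\tau^{3/2}$. Since the objective is bounded below, such points are rarely visited. The noise $\xi$ makes the last time of the walk almost indistinguishable from a typical time.

Random continuation was used for complex polynomial systems by Beltrán and Pardo [12] and, with a smoothed analysis, by Bürgisser and Cucker [13]. Their paths almost surely miss the singular systems. A path of real local minimizers can end at a singularity, so we use an energy estimate instead. Related smoothed results concern the isolation of global discrete optima [14] and local max-cut on complete graphs [15].

Section 2 contains the method and its complexity. Section 3 treats the subproblems by thresholding, Section 4 proves their worst-case hardness, and Section 5 concludes.

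## The ℓ₃-cubic regularization method with random continuation

We write $\|\cdot\|$ for the Euclidean and spectral norms, place the starting point at $0$, and work in exact arithmetic. The assumptions are that $f\in C^2$ and, for all $x,y,u$,

$$|u^\top(\nabla^2f(x)-\nabla^2f(y))u|\le\omega\|x-y\|_3\|u\|_3^2,\tag{A1}$$

$$f(x)\ge f(0)+\Delta\left(\|x\|_\infty/R-1\right).\tag{A2}$$

The constants are positive, and we increase $\omega$ if necessary so that $\omega R^3\ge\Delta$.

A Hessian that is $L$-Lipschitz in the Euclidean norm satisfies (A1) with $\omega=\sqrt nL$. Conversely, (A1) implies that the Hessian is $\omega$-Lipschitz in that norm and that $f(y+s)\le C(s)$. Linear perturbations do not affect (A1). Assumption (A2) holds for some $\Delta,R$ exactly when all sufficiently small linear perturbations of $f$ are bounded below.

Given $\sigma>0$ and $0<\delta<1$, set

$$\rho=\min\left\{\frac{\delta\sigma}{\sqrt n},\frac{\Delta}{4nR}\right\},\qquad \mu=\frac{\delta\rho}{2^{15}nR},\qquad r=\frac{\mu}{8\omega},\qquad \tau=8\mu r,\qquad \gamma=\frac{\mu r^2}{8},\tag{1.3}$$

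$$m=\lfloor\rho/\tau\rfloor,\qquad T=\left\lceil\frac{16\Delta}{\gamma\delta}\right\rceil.\tag{1.4}$$

Here $\rho$ is the range of the walk, $\tau$ its step, $\mu$ the target curvature, and $\gamma$ the target decrease. From $\rho\le\Delta/(4R)\le\omega R^2/4$ we get $\tau\le\rho$ and $4r\le R$. In particular, $m\ge1$.

We call $y$ *certified* for a function $F$ if

$$\nabla^2F(y)\succ\mu I,\qquad \|\nabla^2F(y)^{-1}\nabla F(y)\|\le\tfrac74r.\tag{1.5}$$

To define the step, form the model (1.1) of $F$ at $y$ and choose a trial step $s_c$ as follows.

- If $\lambda_{\min}(H)\le\mu$, let $s_c=rv$, where $v$ is a unit vector determined by $H$ with $v^\top Hv\le\mu$. A failed Cholesky factorization of $H-\mu I$ supplies one.
- Otherwise, let $s_c$ have length $r$ and direction $-H^{-1}g$, with $s_c=0$ if $g=0$.

The *ℓ₃-CR step* is $\mathcal S(F,y)=y+s$, where $s$ is any fixed measurable function of $(g,H)$ such that

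$$C(s)\le\min\{C(0),C(s_c),C(-s_c)\}.\tag{1.6}$$

This replaces the Cauchy condition of [1]. Taking the best of the three candidates costs $\mathcal O(n^3)$ operations.

---

**Algorithm 1.** ℓ₃-cubic regularization with random continuation

**Input:** $f$ and the parameters (1.3)–(1.4).

1. Draw $K$ uniformly from $\{1,\dots,T\}$. Independently, draw $z^0$ uniformly from $\{-m,\dots,m\}^n$. For $k=1,\dots,T$, obtain $z^k$ by adding an independent uniform sign to each coordinate of $z^{k-1}$ and clipping to $[-m,m]$.
2. Put $F_k(x)=f(x)+\tau(z^k-z^K)^\top x$, so that $F_K=f$.
3. Set $x^0=0$. For $k=1,\dots,K-1$, compute $y^+=\mathcal S(F_k,x^{k-1})$. Set $x^k=y^+$ if $F_k(y^+)\le F_k(0)$, and $x^k=0$ otherwise.
4. If $x^{K-1}$ is not certified for $f$, report failure.
5. Otherwise, starting from $x^{K-1}$, apply to $f$ either Newton steps or steps that minimize (1.1) exactly.

---

Our first result justifies Step 5. It is a standard Newton–Kantorovich estimate.

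**Theorem 1:** Let $F$ satisfy (A1) and let $y$ be certified for $F$. Then $F$ has a local minimizer $x^*$ with $\|y-x^*\|\le2r$, and $\nabla^2F\succeq\frac\mu2I$ on the ball of radius $2r$ about $x^*$. The iterates $y^j$ of Step 5, applied to $F$ from $y^0=y$, satisfy

$$\|y^j-x^*\|\le4r\cdot2^{-2^j}.$$

*Proof.* Let $\Phi(x)=x-\nabla^2F(y)^{-1}\nabla F(x)$. For $\|x-y\|\le2r$, Taylor's formula gives

$$\|\Phi(x)-y\|\le\tfrac74r+\frac{\omega}{2\mu}(2r)^2=2r.$$

By Brouwer's theorem, $\Phi$ has a fixed point $x^*$ in this ball, and $\nabla F(x^*)=0$. Every point within $2r$ of $x^*$ is within $4r$ of $y$, so its Hessian is at least $(\mu-4\omega r)I=\frac\mu2I$.

Let $d=\|x-x^*\|\le2r$. The model at $x$ is $\frac\mu2$-strongly convex, with or without its cubic term. Its gradient at $s=x^*-x$ has norm at most $\frac\omega2d^2+\frac\omega2d^2$. Hence the next iterate is within $2\omega d^2/\mu=d^2/(4r)$ of $x^*$. Induction completes the proof. ∎

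Next we isolate what is needed from the step. Call a pair $(F,y)$ *admissible* if $F$ is a linear perturbation of $\bar f$ and

$$F(x)\ge F(0)+\Delta\left(\frac{\|x\|_\infty}{2R}-1\right)\ \text{ for all }x,\qquad F(y)\le F(0)+\frac\Delta2.\tag{1.7}$$

Call a measurable rule $\mathcal S$ a *descent rule* if, for every admissible pair, the decrease $d=F(y)-F(\mathcal S(F,y))$ has the following properties.

- **(D0)** $d\ge0$.
- **(D1)** If $\lambda_{\min}(\nabla^2F(y))\le\mu$, there is a unit vector $v$, depending only on $\nabla^2F(y)$, such that $|v^\top\nabla F(y)|\ge2\mu r$ implies $d\ge\gamma$.
- **(D2)** If $\nabla^2F(y)\succ\mu I$ and $y$ is not certified, then $d\ge\gamma$.

The following theorem is the core of the analysis.

**Theorem 2:** Let $\bar f$ satisfy (A1). Let $f$ be given by (1.2), where the coordinates of $\xi$ are independent centered Gaussians with standard deviations at least $\sigma$. Run Steps 1–3 with any descent rule. Then

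$$\mathbb P\big(f\text{ satisfies (A2) and }x^{K-1}\text{ is not certified for }f\big)\le\delta.\tag{1.8}$$

The probability is over $\xi$ and the random choices of the algorithm.

*Proof.* **Step 1: change of measure.** Put $c=\xi-\tau z^K$. Then

$$F_k(x)=\bar f(x)+(c+\tau z^k)^\top x.$$

Use this formula and the recursion of the algorithm to define $F_k$ and $x^k$ for all $0\le k\le T$. In these variables, $x^k$ is a function of $(c,z^0,\dots,z^k)$ alone. The event in (1.8) is a fixed set of triples $(c,z,K)$: those for which $F_K$ satisfies (A2) and $x^{K-1}$ is not certified for $F_K$.

Conditionally on $(z,K)$, the law of $c$ is that of $\xi$, translated by a vector of norm at most $\sqrt n\rho\le\delta\sigma$. By Pinsker's inequality, the two laws are within total variation distance $\delta/2$.

It therefore suffices to bound the probability of this set by $\delta/2$ when $c$ is independent of $(z,K)$. We do so for each fixed $c$. We may assume that $\bar f(x)+(c+\tau z^*)^\top x$ satisfies (A2) for some grid point $z^*$, since otherwise the event is empty.

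**Step 2: boundedness.** We have $\|\tau(z^k-z^*)\|_1\le2n\rho\le\Delta/(2R)$. Thus every $F_k$ satisfies the first inequality in (1.7). The algorithm ensures $F_k(x^k)\le F_k(0)=\bar f(0)$, so

$$\|x^k\|_\infty\le2R,\qquad -\Delta\le E_k\le0,\qquad\text{where }E_k=F_k(x^k)-\bar f(0).\tag{1.9}$$

Moreover, $F_k(x^{k-1})\le F_{k-1}(x^{k-1})+2n\tau R\le\bar f(0)+\Delta/2$. Hence each pair $(F_k,x^{k-1})$ is admissible.

**Step 3: upper bound on the mean decrease.** Let $d_k$ be the decrease produced by $\mathcal S$ at iteration $k$. Resetting to $0$ only lowers the value further, so

$$E_k\le E_{k-1}+\tau(z^k-z^{k-1})^\top x^{k-1}-d_k.\tag{1.10}$$

Given the walk up to time $k-1$, we can write

$$z_i^k-z_i^{k-1}=p_i+q_ie_i,$$

where the $e_i$ are independent uniform signs. Here $(p_i,q_i)=(0,1)$ if $|z_i^{k-1}|<m$, and $(p_i,q_i)=(\mp\frac12,\frac12)$ if $z_i^{k-1}=\pm m$.

The transition matrix of each coordinate is symmetric. Thus $z^{k-1}$ is uniform on the grid, and $\mathbb E\|p\|_1=n/(2m+1)$. The point $x^{k-1}$ does not depend on the new signs. Using (1.9), $2m+1\ge\rho/\tau$ and $\tau^2=512\mu\gamma$, we obtain

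$$\mathbb E\big[\tau(z^k-z^{k-1})^\top x^{k-1}\big]=\tau\,\mathbb E[p^\top x^{k-1}]\le\frac{2\tau^2nR}{\rho}=\frac{\gamma\delta}{32}.$$

Summing (1.10), with $E_0=0$ and $E_T\ge-\Delta$, gives

$$\frac1T\sum_{k=1}^T\mathbb Ed_k\le\frac\Delta T+\frac{\gamma\delta}{32}\le\frac{3\gamma\delta}{32}.\tag{1.11}$$

**Step 4: lower bound at uncertified points.** Condition again on the walk up to time $k-1$. Suppose that $\lambda_{\min}(\nabla^2\bar f(x^{k-1}))\le\mu$. The vector $v$ of (D1) is then fixed, and

$$X=v^\top\nabla F_k(x^{k-1})=a+\tau\sum_iv_iq_ie_i$$

for a fixed number $a$. Let $b^2=\tau^2\sum_iv_i^2q_i^2\ge\tau^2/4$. Then

$$\mathbb EX^2=a^2+b^2,\qquad \mathbb EX^4\le a^4+6a^2b^2+3b^4\le3(\mathbb EX^2)^2.$$

The Paley–Zygmund inequality yields

$$\mathbb P(|X|\ge\tau/4)\ge\mathbb P\big(X^2\ge\tfrac14\mathbb EX^2\big)\ge\tfrac3{16}.$$

Since $\tau/4=2\mu r$, property (D1) gives $d_k\ge\gamma$ with conditional probability at least $3/16$.

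If instead the least eigenvalue exceeds $\mu$, then (D2) gives $d_k\ge\gamma$ whenever $x^{k-1}$ is not certified for $F_k$. Together with (D0), the two cases show that

$$\mathbb Ed_k\ge\frac{3\gamma}{16}\,\mathbb P(x^{k-1}\text{ is not certified for }F_k).$$

Average over $k$ and apply (1.11). Since $K$ is uniform and independent of the walk, $x^{K-1}$ fails to be certified for $F_K$ with probability at most $\delta/2$. ∎

We can now state the complexity bound.

**Theorem 3:** Let $f$ be as in Theorem 2, and run Algorithm 1 with the ℓ₃-CR step. With probability at least $1-\delta-\mathbb P(f\text{ violates (A2)})$, the iterates converge to a local minimizer $x^*$ of $f$ with $\nabla^2f(x^*)\succeq\frac\mu2I$. On this event, for every $0<\varepsilon\le R/2$, they come within $\varepsilon$ of $x^*$ after at most

$$T+\lceil\log_2\log_2(R/\varepsilon)\rceil\tag{1.12}$$

iterations. In general $T=\mathcal O(n^3\Delta\omega^2R^3\delta^{-4}\rho^{-3})$. If $\sigma\le\Delta/(4\sqrt nR)$, this becomes

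$$T=\mathcal O\left(\frac{n^{9/2}\Delta\omega^2R^3}{\delta^7\sigma^3}\right).\tag{1.13}$$

*Proof.* By Theorems 1 and 2, it suffices to check that the step is a descent rule. The actual decrease is at least $C(0)-C(s)$, so (1.6) gives (D0). The cubic term at $\pm s_c$ is at most $\omega r^3/6=\mu r^2/48$.

In the situation of (D1), the better of $\pm rv$ reduces the model by at least

$$\left(2-\tfrac12-\tfrac1{48}\right)\mu r^2\ge\gamma.$$

In the situation of (D2), we have $s_c=-\theta H^{-1}g$ with $0<\theta<4/7$. Then $g^\top s_c=-s_c^\top Hs_c/\theta$ and $s_c^\top Hs_c\ge\mu r^2$. The model therefore decreases by at least

$$\left(\tfrac74-\tfrac12-\tfrac1{48}\right)\mu r^2\ge\gamma.$$

The bounds on $T$ follow from (1.3)–(1.4). ∎

Success can be verified by (1.5). Under quadratic growth, this allows us to dispense with every parameter except $\omega$.

**Theorem 4:** Let $\bar f$ satisfy (A1) with $\omega\ge1$, and suppose that $\bar f(x)\ge\bar f(0)-a+b\|x\|^2$ with $a,b>0$. Let $\xi\sim\mathcal N(0,\sigma^2I)$ with $0<\sigma\le1$. For $N=2,4,8,\dots$, run Algorithm 1 with $(N,N,1/N,1/N)$ in place of $(\Delta,R,\sigma,\delta)$, until a point is certified.

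This procedure converges almost surely to a nondegenerate local minimizer of $f$. For every $\delta\in(0,1)$, with probability at least $1-\delta$, it reaches Step 5 after a number of iterations polynomial in $n,\omega,a,1/b,1/\sigma$ and $1/\delta$.

*Proof.* Completing the square shows that $f$ satisfies (A2) with $\Delta=R=N$ whenever $N\ge a+(1+\|\xi\|)^2/(4b)$. By Markov's inequality, $\|\xi\|^2\le2n/\delta$ with probability at least $1-\delta/2$. Take the first power of two with

$$N\ge\max\left\{\frac2\delta,\ \frac1\sigma,\ a+\frac{(1+\sqrt{2n/\delta})^2}{4b}\right\}.$$

By Theorem 3, the run with this $N$ fails with probability at most $\delta/2+1/N\le\delta$. This run and its predecessors have total length polynomial in $n,\omega,N$. Theorem 1 applies to whichever run succeeds first. Letting $\delta\to0$ gives almost sure convergence. ∎

**Example.** The theorems do not follow from a bound on all critical points. Let $\chi,u$ be smooth compactly supported functions, with $\chi(t)=t$ on $[-1,1]$ and $u=\pm1$ on $\pm[\frac12,\frac32]$. On $\mathbb R^{1+n}$ put

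$$\bar f(t,y)=|t|^3+\chi(t)\sum_{i=1}^n2^{-i}u(y_i)+\sum_{i=1}^n\left(\tfrac13|y_i|^3-\tfrac12y_i^2\right).$$

Its smoothness and growth constants are polynomial in $n$. Whenever $\|\xi\|_\infty\le1/8$, there are signs $e_i$ with $|\xi_0+\sum_i2^{-i}e_i|\le2^{-n}$. The perturbed function is separable when $|t|<1$ and each $y_i$ is within $1/2$ of $e_i$. In this region it has a local minimizer with $3t^2\le2^{-n}$. The curvature in $t$ at that minimizer is at most $4\cdot2^{-n/2}$.

## The algorithm for solving the ℓ₃-cubic regularization subproblems

We now take the subproblem itself as the objective. After rescaling the variable and the function, it has the form

$$C(s)=g^\top s+\tfrac12s^\top Hs+\tfrac16\|s\|_3^3,\qquad \|H\|\le1,\quad\|g\|_\infty\le2.\tag{1.14}$$

Its Hessian is $H+\operatorname{diag}(|s_i|)$, so Hölder's inequality gives (A1) with $\omega=1$. For $t\ge0$ we have $t^3/12-t^2/2-2t\ge-13$ and $t^3\ge27n^{2/3}t-54n$. Therefore

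$$C(s)\ge\tfrac1{12}\|s\|_3^3-13n\ge\tfrac94n^{2/3}\|s\|_\infty-18n.$$

This is (A2) with $\Delta=18n$ and $R=8n^{1/3}$, and we use these values in (1.3)–(1.4).

Theorem 3 thus applies to (1.14). We can also avoid factorizations by using the 3-thresholding step of [1]:

$$w=s-\alpha(g+Hs),\qquad s_i^+=\operatorname{sign}(w_i)\,\frac{\sqrt{1+2\alpha|w_i|}-1}{\alpha}.\tag{1.15}$$

Set $\Lambda=1+3R$, $\alpha=\mu/(4\Lambda^2)$ and $J=\lceil4/(\alpha\mu)\rceil$.

---

**Algorithm 2.** 3-thresholding with random continuation

1. Run Steps 1–3 of Algorithm 1 on $f=C$. As the rule $\mathcal S(F_k,\cdot)$, use $J$ steps (1.15) with $g+\tau(z^k-z^K)$ in place of $g$.
2. From $x^{K-1}$, take $J\lceil\ln(1/\varepsilon)\rceil$ steps (1.15) with the true $g$, and return the result.

---

**Theorem 5:** Let $H$ be any fixed symmetric matrix with $\|H\|\le1$. Let $g\sim\mathcal N(\bar g,\sigma^2I)$, where $0<\sigma\le1$, and let $0<\delta,\varepsilon\le1/2$. With probability at least $1-\delta-\mathbb P(\|g\|_\infty>2)$, Algorithm 2 returns a point within $\varepsilon$ of a local minimizer $s^*$ of $C$ with

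$$\nabla^2C(s^*)\succeq2^{-19}\delta^2\sigma n^{-11/6}I.$$

The number of products with $H$ is

$$\mathcal O\left(\frac{n^{13/3}}{\delta^4\sigma^2}\left(\frac{n^{13/2}}{\delta^7\sigma^3}+\ln\frac1\varepsilon\right)\right).\tag{1.16}$$

*Proof.* Here $\rho=\delta\sigma/\sqrt n$ and $\mu=2^{-18}\delta^2\sigma n^{-11/6}$. The number of products is $\mathcal O(J(T+\ln(1/\varepsilon)))$, which gives (1.16).

**Estimates for one step.** Let $(F,y)$ be admissible, and let $g$ now denote the linear term of $F$. The point $s^+$ minimizes the $1/\alpha$-strongly convex function

$$u\mapsto(g+Hs)^\top u+\tfrac1{2\alpha}\|u-s\|^2+\tfrac16\|u\|_3^3.$$

Comparing its values at $s$ and $s^+$, and writing $h=s^+-s$, we get

$$F(s)-F(s^+)\ge\left(\tfrac1\alpha-\tfrac12\right)\|h\|^2\ge\tfrac1{2\alpha}\|h\|^2.\tag{1.17}$$

This proves (D0). By (1.7), all iterates started at $y$ remain in the cube $\|s\|_\infty\le3R$, on which $\|\nabla^2F\|\le\Lambda$.

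Apply the mean value theorem to $t|t|/2$ in the optimality condition for $s^+$. It gives $(I+\alpha D)h=-\alpha\nabla F(s)$ for a diagonal matrix with $0\preceq D\preceq\Lambda I$. Since $\alpha\Lambda\le1$,

$$\tfrac\alpha2\|\nabla F(s)\|\le\|h\|\le\alpha\|\nabla F(s)\|,\qquad \|h+\alpha\nabla F(s)\|\le\alpha\Lambda\|h\|.\tag{1.18}$$

**Properties (D1) and (D2).** Let $s^0=y,\dots,s^J$ be the iterates. Put $h^j=s^{j+1}-s^j$ and $\ell_j=\sum_{i<j}\|h^i\|$. Suppose that the total decrease is less than $\gamma$. We claim that

$$\ell_j\le r\quad\text{and}\quad\|\nabla F(s^j)\|<\mu r/2\quad\text{for some }j<J.\tag{1.19}$$

Otherwise, by (1.17)–(1.18), every step with $\ell_j\le r$ has length at least $\alpha\mu r/4$ and decreases $F$ by at least $\mu r\|h^j\|/8$. These steps have total length at least $r$: either there are $J$ of them, or the last one takes the path length beyond $r$. The decrease is then at least $\mu r^2/8=\gamma$, a contradiction.

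Put $B=\nabla^2F(y)$. Whenever $\ell_j\le r$, Taylor's formula gives

$$\|\nabla F(s^j)-\nabla F(y)-B(s^j-y)\|\le r^2/2=\mu r/16.\tag{1.20}$$

If $B\succ\mu I$, then (1.19)–(1.20) imply

$$\|B^{-1}\nabla F(y)\|\le r+\tfrac r2+\tfrac r{16}<\tfrac74r.$$

So $y$ is certified, which proves (D2).

Now let $\lambda=\lambda_{\min}(B)\le\mu$, with unit eigenvector $v$. Suppose that $|v^\top\nabla F(y)|\ge2\mu r$, and choose the sign of $v$ to make this product positive. We show by induction that $v^\top\nabla F(s^j)\ge\mu r/2$ whenever $\ell_j\le r$.

If this holds for all $i<j$, then (1.18) gives $v^\top h^i\le\alpha\Lambda\|h^i\|$. Hence

$$-r\le v^\top(s^j-y)\le\alpha\Lambda r.$$

Since $-\Lambda\le\lambda\le\mu$ and $\alpha\Lambda^2\le\mu$, it follows that $\lambda v^\top(s^j-y)\ge-\mu r$. By (1.20),

$$v^\top\nabla F(s^j)\ge2\mu r-\mu r-\mu r/16\ge\mu r/2.$$

This completes the induction and contradicts (1.19). Thus (D1) holds.

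**The final phase.** By Theorem 2, with the stated probability, $C$ satisfies (A2) and $x^{K-1}$ is certified. Theorem 1 provides a local minimizer $s^*$ with the required curvature. By Step 2 of the proof of Theorem 2, the pair $(C,x^{K-1})$ is admissible and $\|s^*\|_\infty\le2R+2r\le3R$.

For an iterate $s$ within $2r$ of $s^*$, we have $\nabla C(s)=\bar B(s-s^*)$, where $\bar B$ is the mean Hessian on the segment between them. It satisfies $\frac\mu2I\preceq\bar B\preceq\Lambda I$. Hence (1.18) yields

$$\|s^+-s^*\|\le\left(1-\tfrac{\alpha\mu}2+\alpha^2\Lambda^2\right)\|s-s^*\|=\left(1-\tfrac{\alpha\mu}4\right)\|s-s^*\|.$$

The initial distance is at most $2r\le1$, and each block of $J$ steps divides it by at least $e$. ∎

## Hardness results

We finally show that the perturbation cannot be omitted unless standard local search problems are easy. No polynomial-time algorithms are known for the following problems, where all data are written in binary.

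- Given nonnegative integer edge weights, find a cut whose weight cannot be increased by moving one vertex. This is PLS-complete [16].
- Given a rational quadratic $Q$ and $\theta>0$, find $x\in[-1,1]^n$ with $\partial_iQ(x)\le\theta$ whenever $x_i>-1$, and $\partial_iQ(x)\ge-\theta$ whenever $x_i<1$. Finding such a $\theta$-KKT point is CLS-complete [17].

Related hardness results are known for second-order stationary points of general functions [18] and for constrained cubic steps [19]. Here no constraints are needed, because two terms of the ℓ₃ regularizer can simulate an interval.

**Theorem 6:** Given rational data in (1.14) and a rational $\varepsilon>0$, all in binary, finding $s$ with $\|\nabla C(s)\|\le\varepsilon$ is CLS-hard. Finding $s$ that also satisfies $\nabla^2C(s)\succeq-\varepsilon I$ is PLS-hard.

*Proof.* We construct a model with $\omega=6$. For a sufficiently large integer $t$ of polynomial bit length, the function $(C(ts)-C(0))/(6t^3)$ has the form (1.14). Solving it with tolerance $\varepsilon/(6t^2)$ solves the original model with tolerance $\varepsilon$.

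Let $Q(x)=\frac12x^\top Ax+b^\top x$ with $A$ symmetric. By scaling $Q$ and $\theta$, assume that $A$ has absolute row sums at most $1$, that $\|b\|_\infty\le1$, and that $\theta\le1$. Put

$$\beta=\theta^2/25,\qquad \varepsilon=\beta\theta/148,\qquad M=400/\varepsilon.$$

Write $s=(u,w)=(x-h,x+h)\in\mathbb R^{2n}$ and define

$$C(s)=\|s\|_3^3-6\|x\|^2+\tfrac M2\|h-\mathbf 1\|^2+\beta Q(x).\tag{1.21}$$

Suppose that $\|\nabla C(s)\|\le\varepsilon$. Then the derivatives in $x_i$ and $h_i$ have absolute value at most $2\varepsilon$. In

$$\partial_{h_i}C=3(w_i|w_i|-u_i|u_i|)+M(h_i-1),\tag{1.22}$$

the first term has the sign of $h_i$. Hence $0<h_i<2$.

With $p_i=\max\{|x_i|-h_i,0\}$, we have the identity

$$|x_i-h_i|^3+|x_i+h_i|^3=2h_i^3+6h_ix_i^2+2p_i^3.$$

Consequently,

$$\partial_{x_i}C=12(h_i-1)x_i+6\operatorname{sign}(x_i)p_i^2+\beta\,\partial_iQ(x),\tag{1.23}$$

$$\partial_{x_i}^2C=12(h_i-1)+12p_i+\beta A_{ii}.\tag{1.24}$$

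Let $X=\|x\|_\infty$. At a coordinate attaining $X$, equation (1.23) gives $6\max\{X-2,0\}^2\le13X+2$. Hence $X<6$ and $|u_i|,|w_i|\le8$. Now (1.22) gives $|h_i-1|\le385/M\le\varepsilon$, and (1.23) implies

$$\big|6\operatorname{sign}(x_i)p_i^2+\beta\,\partial_iQ(x)\big|\le74\varepsilon=\beta\theta/2.\tag{1.25}$$

Since $|\partial_iQ(x)|\le7$, it follows that $p_i\le\theta/4$.

Put $\hat x_i=\operatorname{sign}(x_i)$ if $p_i>0$ or $|x_i|>1$, and $\hat x_i=x_i$ otherwise. Then $\|\hat x-x\|_\infty\le\theta/4+\varepsilon\le\theta/2$, so each partial derivative of $Q$ changes by at most $\theta/2$. By (1.25),

$$|\partial_iQ(\hat x)|\le\theta\ \text{ if }p_i=0,\qquad \hat x_i\,\partial_iQ(\hat x)\le\theta\ \text{ if }p_i>0.$$

Thus $\hat x$ is a $\theta$-KKT point, which proves the first claim.

For the second claim, let $W$ be the weight matrix of a graph, with zero diagonal, and let $\nu$ be one plus its largest row sum. Take $A=(W-\frac14I)/\nu$, $b=0$ and $\theta=1/(4\nu)$, so that $A_{ii}=-\theta$.

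If $\nabla^2C(s)\succeq-\varepsilon I$, then $\partial_{x_i}^2C\ge-2\varepsilon$. If $p_i$ were zero, (1.24) would give $\partial_{x_i}^2C\le12\varepsilon-148\varepsilon$, a contradiction. Hence every $p_i$ is positive, $\hat x\in\{\pm1\}^n$, and $\hat x_i(W\hat x)_i\le1/2$. These numbers are integers, so they are nonpositive. Therefore $\hat x$ defines a locally maximal cut. ∎

A hard instance is also solved by perturbing $g$ by at most $\varepsilon/2$ and solving to tolerance $\varepsilon/2$. A smoothed algorithm with bit complexity polynomial in the input length, $\log(1/\varepsilon)$ and $\log(1/\sigma)$ would therefore solve every PLS problem in randomized polynomial time.

## Conclusion

For functions with a Lipschitz Hessian and at least linear growth, a Gaussian perturbation of the linear term permits a polynomial bound, with high probability, on the number of iterations needed to reach quadratic convergence. The positive definite limit Hessian assumed in the local theory of ℓ₃-CR becomes a conclusion. The same argument gives a smoothed polynomial bound for 3-thresholding on nonconvex subproblems, although their high-accuracy local solution is PLS-hard in the worst case.

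The polynomials are large, and we do not claim that their exponents are optimal or that the parameters are practical. The proofs use the random walk in an essential way. We do not know whether the unmodified algorithms of [1] satisfy similar bounds.
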